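# Optimal Query Exponents for Approximate Nash Equilibria in Multi-Adversarial Team Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Multi-Adversarial Team Game (MATG), agents who share a payoff but randomise independently play against several independent adversaries. Maddila, Sabbadin and Vinyals showed that an ε-Nash equilibrium (ε-NE) of such a game Γ can be found in $\mathrm{poly}(\Gamma)/\varepsilon^4$ iterations. Each iteration takes polynomial time provided that expected payoffs can be computed exactly. We remove this proviso and lower the exponent. Our randomised algorithm reads only payoffs of pure profiles, and its total running time is $\mathrm{poly}(\Gamma)\cdot\tilde O(\varepsilon^{-3})$. We prove unconditionally that the exponent 3 is optimal: $\tilde\Omega(\varepsilon^{-3})$ payoffs must be read, even with one adversary and $O(\log(1/\varepsilon))$ actions in total. When expected payoffs are available, a deterministic version needs $\varepsilon^{-1-1/k}$ of them for any fixed $k$, up to factors polynomial in Γ. For expectations of inverse-polynomial accuracy, we show that the limiting exponent 1 is optimal as well.

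## KEYWORDS

Multi-Adversarial Team Games; Nash Equilibria; FPTAS; Query Complexity

## 1 INTRODUCTION

The Adversarial Team Games (ATGs) of von Stengel and Koller [21] oppose one adversary to a team whose members have the same payoff and no shared randomness. They are among the few multiplayer games with a fully polynomial-time approximation scheme (FPTAS) for NE [1]. Maddila, Sabbadin and Vinyals [16] extended this scheme to MATGs. Their main theorem states that the algorithm MATG-GDM stops after $\mathrm{poly}(\Gamma)/\varepsilon^4$ iterations, each of which takes polynomial time under the *Polynomial Expectation Property*.

This property is a real restriction. If payoffs come from a circuit or a simulator, one action profile is easy to evaluate, while an exact expectation can be #P-hard. Even when the property holds, evaluating expectations can be the dominant cost. This leads to the following question: *How many payoff evaluations does an ε-NE of a MATG require, with and without access to expectations?*

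**Related work.** For polymatrix games with independent adversaries, Hollender, Maystre and Nagarajan [14] obtain a $1/\varepsilon^2$ dependence. General two-team games are PPAD-hard at inverse-polynomial precision [2, 6].

The team's problem is a composite minimisation, so general optimisation results are also relevant. With exact derivatives, linearisation methods take $O(\varepsilon^{-2})$ steps [9, 20], the barrier method of [13] takes $O(\varepsilon^{-7/4})$ steps, and models of order $k$ need $O(\varepsilon^{-1-1/k})$ evaluations [8]. With samples only, the variance-reduced method of Zhang and Xiao [22] uses $O(\varepsilon^{-5})$ function samples to make the norm of a proximal gradient mapping at most ε.

Payoff queries in games were studied in [11]. Lower bounds of order $\varepsilon^{-3}$ are known in stochastic nonconvex optimisation [3, 4]. Their instances have dimension polynomial in $1/\varepsilon$, so they do not constrain algorithms that are allowed an arbitrary $\mathrm{poly}(\Gamma)$ factor. The lower bounds for potential games in [5] do not determine the exponent of $1/\varepsilon$.

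**Original contributions.** *First*, we give a randomised FPTAS for MATGs that needs no expectation assumption and runs in time $\mathrm{poly}(\Gamma)\cdot\tilde O(\varepsilon^{-3})$. *Second*, we prove a matching lower bound. Without an adversary, better-response dynamics reads only $\mathrm{poly}(\Gamma)/\varepsilon$ payoffs, so a single adversary raises the optimal exponent to 3 from at most 1. *Finally*, we show that the optimal exponent for approximate expectation queries is 1. The upper bound here adapts the high-order models of [8], and the lower bound is the new part.

Several ingredients are borrowed. The algorithm combines a conditional-gradient step as in [20], a variant of the extension LP of [1, 16], recursive gradient estimation [10, 17] through sampled second derivatives [3], and linear correction of value estimates as in [18]. The lower bound uses the pairing of a valley with a ridge of opposite slope [12, 15, 19], and the idea of revealing hidden directions one at a time through noise [3, 4].

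## 2 MULTI-ADVERSARIAL TEAM GAMES

We use the model of [16]. A MATG Γ has team members $i\in\{1,\dots,n\}$ with finite action sets $\mathcal A_i$, and adversaries $j\in\{1,\dots,m\}$ with finite action sets $\mathcal B_j$. Adversary $j$ receives $U_j(\mathbf a,b)\in[0,1]$, where $\mathbf a$ is the team's action profile and $b\in\mathcal B_j$. Every team member receives $-\sum_jU_j$.

Mixed profiles are $x\in\mathcal X=\prod_i\Delta(\mathcal A_i)$ and $y\in\mathcal Y=\prod_j\Delta(\mathcal B_j)$, and payoffs are extended multilinearly. Let $A=\sum_i|\mathcal A_i|$ and $B=\sum_j|\mathcal B_j|$. We write $\mathrm{poly}(\Gamma)$ for a polynomial in $A$ and $B$. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

**ε-Nash equilibrium.** The *gap* of a player is the most that it can gain by deviating alone. A profile is an ε-NE if all gaps are at most ε. Our algorithm bounds the *sum* of all $n+m$ gaps, denoted $\mathrm{GAP}(x,y)$. Define

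$$\phi(x)=\sum_j\max_{b\in\mathcal B_j}U_j(x,b)\in[0,m],\qquad G_{iajb}(x)=U_j(a,x_{-i},b),$$

$$\ell_{jb}(x')=U_j(x,b)+\sum_{i}\sum_{a\in\mathcal A_i}\big(x'_i(a)-x_i(a)\big)G_{iajb}(x).$$

The adversaries' gaps sum to $\phi(x)-\sum_jU_j(x,y_j)$. The team's gaps sum to $\sum_jU_j(x,y_j)-\min_{x'}\sum_{j,b}y_j(b)\ell_{jb}(x')$. Therefore

$$\mathrm{GAP}(x,y)=\phi(x)-\min_{x'\in\mathcal X}\sum_{j,b}y_j(b)\,\ell_{jb}(x').\tag{1}$$

**Access to the game.** A *payoff query* returns $U_j(\mathbf a,b)$ for a pure profile $\mathbf a$. An *expectation query of accuracy ζ* returns any number within ζ of $U_j(x,b)$ for a mixed profile $x$. An algorithm must be correct for all such answers. Running times count bit operations, plus one unit per query. The scheme of [16] rests on the following assumption, which provides both kinds of query in polynomial time.

**Assumption 1 (Polynomial Expectation Property).** *Each $U_j(x,y_j)$ can be computed exactly in time polynomial in $A$, $B$ and the bit lengths of $x$ and $y_j$.*

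We use two standard inequalities (see [7]).

- *Azuma–Hoeffding.* If the increments of a martingale lie conditionally in intervals of lengths $c_l$, their sum is at least $s>0$ with probability at most $\exp(-2s^2/\sum_lc_l^2)$.
- *Efron–Stein.* A function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if$, where $\operatorname{Var}_i$ is the variance in the $i$-th variable alone.

## 3 FPTAS FOR APPROXIMATE NE IN MATGS

This section presents the algorithm MATG-Tracked Linearisation (MATG-TL) and states our results. The algorithm stores an estimate $\hat G$ of the table $G(x)$ and estimates $\hat V_{jb}$ of the values $U_j(x,b)$. They define

$$\hat\phi=\sum_j\max_b\hat V_{jb},\qquad \hat\ell_{jb}(x')=\hat V_{jb}+\sum_{i,a}\big(x'_i(a)-x_i(a)\big)\hat G_{iajb}.$$

Each iteration uses linear programming to solve the zero-sum game

$$\omega=\min_{x'\in\mathcal X}\max_{y\in\mathcal Y}\sum_{j,b}y_j(b)\,\hat\ell_{jb}(x').\tag{2}$$

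An iteration gains only about $\varepsilon^2$, while our value estimates have errors of about ε. Estimating the values afresh in every iteration would erase the gain. We therefore move $\hat V$ along the linear model, and reset it only at the end of a *phase*, once the accumulated gain exceeds the error.

The phase length is governed by a power of two $\rho\in(0,1]$. Let γ and $h$ be the largest powers of two such that

$$\gamma\le\min\Big\{\rho,\frac{\varepsilon}{32mn^2}\Big\},\qquad h\le\frac{\varepsilon}{32mA^2},$$

and put

$$L=\frac\rho\gamma,\qquad J=\Big\lfloor\frac{8m}{\rho\varepsilon}\Big\rfloor+1,\qquad\tau=\frac{\rho\varepsilon}{96mn}.$$

For $x\in\mathcal X$, define the rounded profile $[x]\in\mathcal X$ as follows. In each $x_i$, choose one largest coordinate, round the others down to multiples of $h$, and give the freed mass to the chosen one.

**Algorithm 1: MATG-Tracked Linearisation**

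1. Let $x$ be any pure team profile.
2. **For** each of $J$ phases:
   1. Set $\hat G\leftarrow\mathit{Initialise}(x)$ and $\hat V_{jb}\leftarrow\sum_{a\in\mathcal A_1}x_1(a)\hat G_{1ajb}$.
   2. **For** each of $L$ iterations:
      - Compute a saddle point $(x^*,y)$ of (2) and its value ω.
      - **If** $\hat\phi-\omega\le\varepsilon/2$, **return** $(x,y)$.
      - Set $x^+\leftarrow x+\gamma([x^*]-[x])$ and $\hat V\leftarrow\hat\ell(x^+)$.
      - Set $\hat G\leftarrow\mathit{Update}(x,x^+)$ and $x\leftarrow x^+$.
3. **Return** an arbitrary profile.

The routines *Initialise* and *Update* estimate $G(x)$ and $G(x^+)$. They are specified in Sections 4.2 and 4.3.

**Proposition 2.** *Every iterate lies in $\mathcal X$, and its coordinates are multiples of $\gamma h$. Suppose that all entries of $\hat G$ are binary fixed-point numbers with at most $s$ bits. Then an iteration, excluding Update, takes time polynomial in $A$, $B$, $s$ and $\log(1/(\gamma h))$.*

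*Proof.* Rounding adds at most $|\mathcal A_i|h\le1/|\mathcal A_i|$ to a largest coordinate of $x_i$. Hence $[x]\le2x$ coordinatewise, and $\gamma\le1/2$ gives $x^+\ge0$. The increments are multiples of $\gamma h$ and sum to zero for each player.

Each $\hat V_{jb}$ is a sum of at most $(L+1)A$ products of an entry of some $\hat G$ with a multiple of $\gamma h$ in $[-1,1]$. Thus (2) is a linear program of the stated polynomial size. □

Our main result is the following.

**Theorem 3 (FPTAS).** *Let Γ be a MATG and let $\varepsilon,\sigma\in(0,1/2]$.*

*(a) Using payoff queries only, MATG-TL returns a profile with $\mathrm{GAP}\le\varepsilon$ with probability at least $1-\sigma$. It performs $O(m^2n^2/\varepsilon^2)$ iterations and makes*

$$O\Big(\frac{m^3n^4AB}{\varepsilon^3}\log\frac{AB}{\varepsilon\sigma}\Big)$$

*queries. Its total time is $\mathrm{poly}(\Gamma,\log\frac1{\varepsilon\sigma})/\varepsilon^3$.*

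*(b) Fix an integer $k\ge1$. Using expectation queries of accuracy $\zeta=\varepsilon^2/(2\cdot10^6m^2n^4)$, and in particular under Assumption 1, MATG-TL deterministically returns a profile with $\mathrm{GAP}\le\varepsilon$. It makes*

$$O\big(m^2n^3(A+1)^{k+1}B\,\varepsilon^{-1-1/k}\big)$$

*queries. Its total time is $(A+1)^k\,\mathrm{poly}(\Gamma,k,\log\frac1\varepsilon)/\varepsilon^2$.*

**Theorem 4 (Optimality).** *Fix $K\ge1$. There is a constant $C$ such that the following holds for all sufficiently small ε. Suppose that a randomised algorithm finds an ε-NE with probability at least $2/3$ in every game with one adversary and $A+B\le C\log(1/\varepsilon)$.*

*(a) If it uses payoff queries, it makes $\Omega(\varepsilon^{-3}/\log^{32}(1/\varepsilon))$ of them in the worst case.*

*(b) If it uses expectation queries of accuracy $\varepsilon^K$, it makes $\Omega(\varepsilon^{-1}/\log^{14}(1/\varepsilon))$ of them in the worst case.*

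On these games $\mathrm{poly}(\Gamma)$ is polylogarithmic in $1/\varepsilon$. So for every $\eta>0$, bounds of $\mathrm{poly}(\Gamma)/\varepsilon^{3-\eta}$ and $\mathrm{poly}(\Gamma)/\varepsilon^{1-\eta}$ are impossible in the respective models.

## 4 PROOF OF THE MAIN THEOREM

Call a run *accurate* if every table $\hat G$ that it uses is entrywise within τ of $G(x)$. Section 4.1 shows that accurate runs succeed. Sections 4.2 and 4.3 obtain accurate runs from the two kinds of query.

### 4.1 Bounding the number of iterations

**Lemma 5.** *Throughout an accurate run, $|\hat V_{jb}-U_j(x,b)|\le e_0:=\rho\varepsilon/(16m)$.*

*Proof.* At the start of a phase the error is at most τ. Consider one iteration and let $\psi(\theta)=U_j(x+\theta(x^+-x),b)$ for $\theta\in[0,1]$.

By multilinearity, $\psi''$ is $\gamma^2$ times a sum over ordered pairs of distinct players. Each summand adds two expected payoffs and subtracts two, so it lies in $[-2,2]$. Therefore $|\psi(1)-\psi(0)-\psi'(0)|\le n^2\gamma^2$.

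Since $\|x^+-x\|_1\le2n\gamma$, the change in $\hat V_{jb}$ is within $2n\gamma\tau$ of $\psi'(0)$. After at most $L$ iterations, the error is thus at most

$$\tau+2n\rho\tau+\rho n^2\gamma\le3n\tau+\rho n^2\gamma\le e_0.\qquad\square$$

**Proposition 6.** *An accurate run stops within its $J$ phases and returns $(x,y)$ with $\mathrm{GAP}(x,y)\le\varepsilon$.*

*Proof.* By Lemma 5, $|\hat\phi-\phi(x)|\le me_0$, and $|\hat\ell_{jb}-\ell_{jb}|\le e_0+2n\tau$ on $\mathcal X$. If the stopping test succeeds, then (1) and the optimality of $y$ in (2) give

$$\mathrm{GAP}(x,y)\le\hat\phi-\omega+2me_0+2mn\tau\le\frac\varepsilon2+\frac\varepsilon8+\frac\varepsilon{48}<\varepsilon.$$

Suppose that the test fails, so that $\sum_j\max_b\hat\ell_{jb}(x^*)=\omega<\hat\phi-\varepsilon/2$. Rounding moves a profile by at most $2Ah$ in $\ell_1$ norm, and the entries of $\hat G$ are at most 2 in absolute value. Hence

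$$\hat\ell_{jb}(x^+)\le(1-\gamma)\hat V_{jb}+\gamma\hat\ell_{jb}(x^*)+8\gamma Ah.$$

Take the maximum over $b$ and sum over $j$. Since $8mAh\le\varepsilon/4$, the iteration lowers $\hat\phi$ by at least $\gamma\varepsilon/4$.

A completed phase therefore lowers $\hat\phi$ by at least $\rho\varepsilon/4$. It lowers φ by at least $\rho\varepsilon/4-2me_0=\rho\varepsilon/8$. As $\phi\in[0,m]$, fewer than $J$ phases are completed. □

### 4.2 Estimation from payoff queries

*Proof of Theorem 3(a).* Rounding all payoffs down to multiples of $h'$ changes GAP by at most $m(n+1)h'$. After halving ε, we may therefore assume that payoffs are binary fixed-point numbers with $O(\log(mn/\varepsilon))$ bits.

Take $\rho=1$, so that $JL=O(m^2n^2/\varepsilon^2)$. Put $\Lambda=\lceil\log_2(2ABJL/\sigma)\rceil$. Let $S_0$ and $S$ be the smallest powers of two with $S_0\ge\Lambda/\tau^2$ and $S\ge2n\gamma\Lambda/\tau^2$. Both right-hand sides exceed 1.

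*Initialise* estimates each $G_{iajb}(x)$ by averaging $S_0$ payoffs at profiles drawn from $(a,x_{-i})$.

For *Update*, fix an entry $(i,a,j,b)$. For $l\ne i$, let $x^{\langle l\rangle}$ be the profile of the players other than $i$ and $l$ in which those before $l$ use $x^+$ and those after $l$ use $x$. Changing one player at a time gives the exact identity

$$G_{iajb}(x^+)-G_{iajb}(x)=\gamma\sum_{l\ne i}\Big(U_j\big(a,[x^*]_l,x^{\langle l\rangle},b\big)-U_j\big(a,[x]_l,x^{\langle l\rangle},b\big)\Big).\tag{3}$$

*Update* replaces each expectation on the right by an average of $S$ fresh payoffs and adds the result to $\hat G_{iajb}$.

The profiles in (3) are determined before these samples are drawn. Within a phase, the error of an entry is therefore a martingale indexed by the samples. The squared ranges of its increments sum to at most

$$\frac1{S_0}+2nSL\Big(\frac\gamma S\Big)^2=\frac1{S_0}+\frac{2n\gamma}S\le\frac{2\tau^2}\Lambda.$$

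At any given iteration, the error exceeds τ in absolute value with probability at most $2e^{-\Lambda}$. A union bound over $AB$ entries and $JL$ iterations shows that the run is accurate with probability at least $1-\sigma$. Proposition 6 then gives correctness.

A phase makes at most $AB(S_0+2nSL)=O(ABn^2\Lambda/\tau^2)$ queries, and $J=O(m/\varepsilon)$. This is the stated query bound. All sampling probabilities are multiples of $\gamma h$, so fair coins sample them exactly. The entries of $\hat G$ are fixed-point numbers with $O(\log(AB\Lambda/\varepsilon))$ bits, so Proposition 2 gives the time bound. □

### 4.3 Estimation from expectation queries

*Proof of Theorem 3(b).* Let ρ be the largest power of two with $(2n\rho)^k\le\varepsilon/(384mn^2)$. Then $2n\rho\le1$ and $1/\rho\le1536mn^3\varepsilon^{-1/k}$. In particular, $\zeta\le\tau/12$.

Let $\bar x$ be the first profile of a phase. *Initialise* queries $U_j(\mathbf a_I,\bar x_{-I},b)$ for all $j$ and $b$, all sets $I$ of at most $k+1$ team members, and all pure profiles $\mathbf a_I$. This takes at most $(A+1)^{k+1}B$ queries. The answers are rounded to $O(\log(1/\zeta))$ bits, with total error at most $2\zeta$.

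Any iterate of the phase has the form $x=\bar x+\Delta$ with $\|\Delta_l\|_1\le2\rho$ for every $l$. By multilinearity,

$$G_{iajb}(x)=\sum_{I\not\ni i}\ \sum_{\mathbf a_I}\Big(\prod_{l\in I}\Delta_l(a_l)\Big)\,U_j\big(a,\mathbf a_I,\bar x_{-(I\cup\{i\})},b\big).$$

Both routines return the part of this sum with $|I|\le k$, evaluated on the stored answers. The omitted terms have total absolute value at most

$$\sum_{s>k}\frac{(2n\rho)^s}{s!}\le(2n\rho)^{k+1}\le\frac\tau2.$$

The errors in the answers contribute at most $2\zeta(1+2\rho)^n\le6\zeta\le\tau/2$. So the run is accurate, and Proposition 6 applies.

There are $J=O(m^2n^3\varepsilon^{-1-1/k})$ phases and $JL=O(m^2n^3/\varepsilon^2)$ iterations. Each iteration evaluates the truncated sums and solves (2), which gives the time bound. □

## 5 PROOF OF THE LOWER BOUNDS

Section 5.1 builds an identical-interest game from a sequence of secret keys. Section 5.2 shows that every approximate mixed NE reveals a key at the end of the sequence. Section 5.3 adds an adversary who turns exact payoff queries into noisy ones. Section 5.4 shows that each of roughly $1/\varepsilon$ keys then costs roughly $1/\varepsilon^2$ payoff queries.

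Let $d=\lceil1000K\ln(1/\varepsilon)\rceil$ and $T=\lfloor1/(\varepsilon d^{14})\rfloor$, and set

$$\delta_1=\frac1{Td^2},\qquad\delta_2=\frac{\delta_1}{d^3},\qquad\delta_3=\frac{\delta_2}{d^3},\qquad\xi=\frac{\delta_3}{d^3},\qquad\nu=e^{-d/200}.$$

Throughout, ε is sufficiently small. Then $T\le e^{d/1000}$, $d^3\varepsilon\le\xi$ and $T^2\nu\le\xi$. In Sections 5.1 and 5.2, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

### 5.1 The chain game

There are three *registers*, numbered 0, 1 and 2, each consisting of $d$ players with actions $\pm1$. We describe their mixed profile by the vector of means $z$. We write $z^t\in[-1,1]^d$ for the part belonging to register $t\bmod3$.

The *keys* $\kappa_0,\dots,\kappa_{T+2}\in\{\pm1\}^d$ are independent and uniform, and key $t$ belongs to register $t\bmod3$. They are *separated* if $\langle\kappa_s,\kappa_t\rangle\le0.2d$ for all $s\ne t$. This fails with probability at most $(T+3)^2e^{-d/50}=o(1)$. In Sections 5.1 and 5.2 we assume that it holds.

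Define the *overlap* and the *lock* of key $t$ by

$$\beta_t=\langle z^t,\kappa_t\rangle/d,\qquad\alpha_t=\Pr_{\mathbf a\sim z^t}\big[\langle\mathbf a,\kappa_t\rangle\ge0.8d\big],$$

except that $\alpha_0=\alpha_{T+2}=0$. For each *stage* $t\in\{1,\dots,T\}$, let $\pi_t=\alpha_t\alpha_{t+1}$. Put

$$\begin{aligned}
P&=\sum_{t=1}^T\pi_t(1-\alpha_{t+2})=\sum_{t=1}^T\pi_t(1-\alpha_{t-1}),\\
F^+&=\sum_{t=1}^T\pi_t\big[4t(1-\alpha_{t+2})-(1-\beta_{t+2})\big],\\
F^-&=\sum_{t=1}^T\pi_t\big[4(T+1-t)(1-\alpha_{t-1})-(1-\beta_{t-1})\big].
\end{aligned}$$

When two registers hold consecutive keys, $F^+$ draws the third towards the next key and $F^-$ draws it towards the previous one. Reversing the order of the keys preserves $P$, exchanges $F^+$ with $F^-$, and exchanges $\pi_1$ with $\pi_T$.

Two *switch* players have actions 0 and 1, with means $u$ and $v$. In the *chain game*, all $3d+2$ players maximise

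$$\Phi=4uvP+2(u+v-2uv)\pi_1-(u+v)+\delta_1u(1-v)F^-+\delta_2uvF^++\delta_3(\beta_1+\beta_2).$$

Each product contains at most one factor from each register, so Φ is multilinear. Informally, the registers drift to the first stage when both switches are off. They drift forwards when both are on, and backwards when the switches mix.

A *neighbour* of $z$ is obtained by letting one register player deviate to a pure action. For a function $f$ of $z$, let $D_tf$ be the sum of the $d$ changes in $f$ obtained when player $i$ of register $t\bmod3$ deviates to $\kappa_{t,i}$, for $i=1,\dots,d$.

**Lemma 7.** *(i) $D_t\beta_t=1-\beta_t$ and $D_t\alpha_t\ge\alpha_t(1-\alpha_t)$.*

*(ii) Let $1\le t\le T+1$. If $\beta_t\le0.7$ then $\alpha_t\le\nu$, and if $\beta_t\ge0.9$ then $\alpha_t\ge1-\nu$.*

*Proof.* The identity in (i) is immediate, and the inequality is trivial for $t\in\{0,T+2\}$. For other $t$, let $\theta_i$ be the probability that player $i$ plays $\kappa_{t,i}$. Let $I_i$ be the probability that its action decides the event defining $\alpha_t$. This event is monotone, so Efron–Stein gives

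$$D_t\alpha_t=\sum_i(1-\theta_i)I_i\ge\sum_i\theta_i(1-\theta_i)I_i\ge\alpha_t(1-\alpha_t).$$

Part (ii) is Hoeffding's inequality. □

Say that $z$ is *near* key $t$ if $\beta_t>0.6$. Stage $t$ is *active* if $z$ is near keys $t$ and $t+1$.

Two keys of the same register satisfy $\beta_s+\beta_t\le\|\kappa_s+\kappa_t\|_1/d\le1.2$, so $z$ is near at most one of them. Any two stages share a register. Hence there are at most two active stages, and if there are two they are consecutive.

At a pure profile, $P$ is therefore the indicator that some $\pi_t$ equals 1. By multilinearity, at all profiles,

$$0\le\pi_1\le P\le1,\qquad|F^\pm|\le4T+4,\qquad|\Phi|\le3.\tag{4}$$

**Lemma 8.** *Suppose that $P(z)\ge1/8$. Then some stage is active. Let $t$ be the first one, and write $p=\alpha_t$, $q=\alpha_{t+1}$ and $r=\alpha_{t+2}$. At $z$ and at all its neighbours,*

$$P=q(p+r-pr)+O(\xi),\qquad F^+=4tP+q\big[r(3+\beta_{t+3})-p(1-\beta_{t+2})\big]+O(\xi).$$

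*For $t=T$, the terms containing $r$ are zero.*

*Proof.* A deviation changes an overlap by at most $2/d\le0.1$. By Lemma 7(ii), a stage $s$ that is inactive at $z$ has $\pi_s\le\nu$ at $z$ and at all its neighbours. Since $T\nu<1/8$, some stage is active.

All stages other than $t$ and $t+1$ are inactive. If $t<T$, then also $\alpha_{t+3}\le\nu$, because keys $t$ and $t+3$ share a register. Deleting the corresponding terms changes $P$ by $O(T\nu)$ and $F^+$ by $O(T^2\nu)$. The remaining terms give the stated expressions. □

### 5.2 Equilibria of the chain game

We first show that the registers cannot rest in the middle of the chain.

**Lemma 9.** *Let $P(z)\ge0.9$, $\lambda\in[1/16,5]$, $\mu\in[0,2]$ and $\delta\in[\delta_2/2,\delta_1]$. Suppose that no register player can increase*

$$W=\lambda P+\mu\pi_T+\delta F^+$$

*by more than $O(\delta/d^3)$. Then $\pi_T\ge0.8$. The same statement holds with $(\pi_1,F^-)$ in place of $(\pi_T,F^+)$.*

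*Proof.* By reversal, it suffices to prove the first statement. Use the notation of Lemma 8. If $t=T$, then $\pi_T=P+O(\xi)\ge0.8$.

Assume that $t<T$, and let $\lambda'=\lambda+4t\delta\in[1/16,6]$. At $z$ and its neighbours,

$$W=q\big[\lambda'(p+r-pr)+\delta r(3+\beta_{t+3})-\delta p(1-\beta_{t+2})\big]+\mu\pi_T+O(\xi).\tag{5}$$

Here $\pi_T=qr$ if $t=T-1$, and $\pi_T\le\nu$ otherwise. At $z$, both $q$ and $p+r$ are at least $0.89$.

Apply $D_{t+2}$ to (5). Among $p,q,r,\beta_{t+2},\beta_{t+3}$, only $r$ and $\beta_{t+2}$ change. Using Lemma 7(i) and dropping nonnegative terms, we obtain

$$\lambda'(1-p)\,r(1-r)+\delta p(1-\beta_{t+2})=O(\delta/d^2).$$

If $p\ge1/2$, this forces $\beta_{t+2}\ge0.9$ and hence $1-r\le\nu$. If $p<1/2$, then $r\ge1/3$, and the first term bounds $1-r$. In both cases,

$$1-r=O(\delta/d^2).\tag{6}$$

For $t=T-1$, we conclude that $\pi_T=qr\ge0.8$.

Suppose finally that $t\le T-2$. Since $\beta_t>0.6\ge\beta_{t+3}$, some coordinate $i$ has $\kappa_{t+3,i}=-\kappa_{t,i}$ and $z_i^t\kappa_{t,i}>0$. Let that player deviate to $\kappa_{t+3,i}$. Then $\beta_{t+3}$ rises by at least $1/d$, while $p$ changes by an amount in $[-1,0]$. By (5) and (6), $W$ rises by at least

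$$q\big[\delta r/d-\lambda'(1-r)\big]-O(\xi)=\Omega(\delta/d),$$

a contradiction. □

**Proposition 10.** *In every ξ-NE of the chain game, $z$ is near key $T+1$.*

*Proof.* Let $\mu=2(u+v-2uv)\in[0,2]$. By (4), the terms of Φ containing $F^\pm$ are $O(u/d^2)$ for all $z$. They therefore contribute $O(u/d)$ to any $D_s\Phi$. Also,

$$\partial_u\Phi=4v(P-\pi_1)+2\pi_1-1+O(d^{-2}),\tag{7}$$

and the same formula holds with $u$ and $v$ exchanged.

At a ξ-NE, $D_s\Phi\le d\xi$ for every $s$. For $c>0$, the inequality $\partial_u\Phi\ge c$ implies $u\ge1-\xi/c$, and $\partial_u\Phi\le-c$ implies $u\le\xi/c$. The same holds for $v$.

*Step 1: $\min(u,v)\,P\ge1/8$.* Suppose not. If $\pi_1>7/8$, then (7) gives $u,v\ge1-2\xi$. Since $P\ge\pi_1$, this contradicts our supposition. So $\pi_1\le7/8$, and Lemma 7 gives

$$(D_1+D_2)(\beta_1+\beta_2)=2-\beta_1-\beta_2\ge0.1.$$

We claim that the other terms of Φ contribute at least $-O(d\xi)$ to $(D_1+D_2)\Phi$.

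- Suppose that $\pi_1<1/6$. If $vP<1/8$, then (7) gives $\partial_u\Phi\le-1/7$, so $u\le7\xi$. Then $uP<1/8$, and so $v\le7\xi$ as well. The case $uP<1/8$ is symmetric. With these values of $u$ and $v$, all the other terms are $O(\xi)$ for every $z$.
- Suppose that $1/6\le\pi_1\le7/8$. Then $\min(u,v)<3/4$, which gives $\mu\ge\max(u,v)/2$. Stage 1 is active, so Lemmas 7 and 8 give $(D_1+D_2)P\ge-O(d\xi)$ and
$$(D_1+D_2)\pi_1\ge\pi_1(2-\alpha_1-\alpha_2)\ge\pi_1(1-\pi_1)\ge0.1.$$
The term $\mu\pi_1$ thus contributes at least $u/20$, which outweighs the contribution $O(u/d)$ of $F^\pm$.

This proves the claim. Hence $2d\xi\ge0.1\delta_3-O(d\xi)$, which contradicts $\delta_3=d^3\xi$.

*Step 2: $P\ge0.9$.* By Step 1, $u,v,P\ge1/8$. Use the notation of Lemma 8 and let $D=D_t+D_{t+1}+D_{t+2}$. We have $D\pi_1\ge0$ if $t=1$, and $D\pi_1\ge-3d\nu$ otherwise. Since $D\Phi\le3d\xi$, it follows that $DP\le O(1/d)$.

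On the other hand, put $g=p+r-pr$. Lemmas 7 and 8 give

$$DP+O(d\xi)\ge q(1-g)(p+r)+gq(1-q)\ge qg(2-g-q)\ge qg(1-qg).$$

Thus $P(1-P)=O(1/d)$. As $P\ge1/8$, we get $P\ge0.9$.

*Step 3: $v\ge1/2$.* Otherwise $\delta:=\delta_1u(1-v)\ge\delta_1/16$. By Lemma 8, $F^+=4tP+O(1)$ at $z$ and its neighbours. On these profiles,

$$\Phi=4uv(1+t\delta_2)P+\mu\pi_1+\delta F^--(u+v)+O(\delta/d^3).$$

Lemma 9 gives $\pi_1\ge0.8$. Then (7) gives $\partial_v\Phi\ge1/2$ and $v\ge1-2\xi$, a contradiction.

*Step 4.* Since $v\ge1/2$, (7) gives $\partial_u\Phi\ge2P-1-O(d^{-2})\ge1/2$. Hence $u\ge1-2\xi$, and by the same argument $v\ge1-2\xi$. With $\delta=\delta_2uv$, we have for all register profiles

$$\Phi=4uvP+\delta F^+-(u+v)+O(\delta/d^3).$$

Lemma 9 gives $\pi_T\ge0.8$. By Lemma 7(ii), $\beta_{T+1}>0.6$. □

### 5.3 An adversary that forces noise

If the keys are not separated, clip Φ to $[-3,3]$ at pure profiles. For separated keys, clipping has no effect.

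Add $d$ *noise* players to the team, with action profile $\mathbf c\in\{\pm1\}^d$. For each pure profile $w$ of the chain game and each $\mathbf c$, draw a bit $Z(w,\mathbf c)\in\{0,1\}$ with mean $1/2+\Phi(w)/8$. These bits are independent given the keys, and they are fixed once and for all.

A single adversary has actions $(i,s)\in\{1,\dots,d\}\times\{\pm1\}$ and payoff

$$U\big((w,\mathbf c),(i,s)\big)=\frac12-\frac{Z(w,\mathbf c)}{4d}+\frac{s\,c_i}4\in[0,1].$$

This defines a random ATG $\Gamma^*$ with $A+B=10d+4$.

**Lemma 11.** *With probability $1-o(1)$, every ε-NE of $\Gamma^*$ is near key $T+1$.*

*Proof.* Assume that the keys are separated. Assume also that, for every $w$, the average of $Z(w,\cdot)$ is within ε of $1/2+\Phi(w)/8$. The second assumption fails with probability at most $2^{3d+3}\exp(-2^{d+1}\varepsilon^2)=o(1)$.

Fix an ε-NE. Let $\bar c_i$ be the mean action of noise player $i$, let $M=\max_i|\bar c_i|$, and let $\theta_i=y(i,1)-y(i,-1)$. The adversary's condition gives $\sum_i\theta_i\bar c_i/4\ge M/4-\varepsilon$.

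If noise player $i$ deviates to the uniform distribution, $U$ falls by at least $\theta_i\bar c_i/4-M/(8d)$. Summing over $i$ gives $d\varepsilon\ge M/8-\varepsilon$, so $M\le16d\varepsilon$.

The law of $\mathbf c$ is therefore within total variation distance $dM/2\le8d^2\varepsilon$ of uniform. So $\mathbb E_{\mathbf c}Z(w,\mathbf c)$ is within $9d^2\varepsilon$ of $1/2+\Phi(w)/8$ for every $w$.

No chain player can raise $\mathbb EZ$ by more than $4d\varepsilon$. Hence none can raise Φ by more than $8(4d\varepsilon+18d^2\varepsilon)\le\xi$, and Proposition 10 applies. □

### 5.4 Bounding the number of queries

By Hoeffding's inequality, a profile that is independent of a key is near that key with probability at most $e^{-0.18d}$.

*Proof of Theorem 4(a).* Let $R=\delta_2^{-2}=T^2d^{10}$ and $Q=(T-1)R=\Omega(\varepsilon^{-3}/d^{32})$. Consider an algorithm that makes at most $Q$ payoff queries to $\Gamma^*$.

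A query reveals only one bit $Z(w,\mathbf c)$. We may assume that exactly $Q$ distinct pairs are queried. Given the keys, each answer is then a fresh bit with mean $1/2+\Phi(w)/8$. We treat the output as query $Q+1$.

For $3\le t\le T+1$, let $H_t$ be the index of the first query that is near some key $s\ge t$, with $H_t=\infty$ if there is none. Set $H_2=1$. For $2\le t\le T$, define the event

$$E_t=\{H_{t+1}\le\min(H_t+R,\,Q+1)\}.$$

If the output is near key $T+1$, then $\sum_{t=2}^T(H_{t+1}-H_t)\le(T-1)R$, so some $E_t$ occurs.

Fix $t$. Define a *reference experiment* in which the means of the answers are computed after replacing $\alpha_s$ and $\beta_s$ by 0 for all $s>t$, with clipping as before. In this experiment, the queries are independent of all keys $s>t$. Hence

$$\Pr\nolimits_{\rm ref}[E_t]\le(Q+1)(T+3)e^{-0.18d}.$$

To compare the two experiments, condition on the keys and on the algorithm's coins. A query made before time $H_{t+1}$ is pure and is near no key $s>t$, so it already has $\alpha_s=0$ for all $s>t$. For such a query, the replacement removes only the term $\delta_2uv\pi_{t-1}\beta_{t+1}$. This term is zero before time $H_t$, and it is always at most $\delta_2$ in absolute value.

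Let $\mathcal L$ be the likelihood ratio, real over reference, of the answers received strictly before time $\min(H_{t+1},H_t+R,Q+1)$. These answers determine whether $E_t$ occurs.

The factors of $\mathcal L$ before time $H_t$ equal 1, and at most $R$ factors remain. All means lie in $[1/8,7/8]$. So, in the reference experiment, each remaining factor has conditional second moment at most

$$1+\frac{(\delta_2/8)^2}{7/64}\le1+\delta_2^2.$$

Divide the square of the running likelihood ratio by $1+\delta_2^2$ once for each such factor. The result is a supermartingale, so $\mathbb E_{\rm ref}\mathcal L^2\le(1+\delta_2^2)^R\le e$. Averaging over keys and coins and applying Cauchy–Schwarz,

$$\Pr[E_t]=\mathbb E_{\rm ref}[\mathcal L\,\mathbf 1_{E_t}]\le\sqrt{e\,(Q+1)(T+3)}\;e^{-0.09d}.$$

Since $T\le e^{d/1000}$, the sum of these probabilities over $t$ is $o(1)$. By Lemma 11, the algorithm finds an ε-NE of $\Gamma^*$ with probability $o(1)$. It therefore has success probability below $2/3$ on some game in the support. □

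*Proof of Theorem 4(b).* Use the chain game with an adversary who has one action and payoff $1/2-\Phi/8$. Since $8\varepsilon\le\xi$, Proposition 10 shows that, for separated keys, every ε-NE is near key $T+1$.

Consider an algorithm that makes at most $T-2$ queries. Answer its $l$-th query after deleting the terms of index greater than $l$ from $F^+$, from $F^-$, and from the first expression for $P$. This answer depends only on keys up to $l+2$. By induction, the $l$-th query is independent of all keys $s\ge l+2$, and the output is independent of key $T+1$.

With probability $1-o(1)$, the following three statements then hold together:

- the keys are separated;
- for every $l$, query $l$ is near no key $s\ge l+2$;
- the output is not near key $T+1$.

On this event, each deleted term contains a lock of value at most ν. Every answer thus has error $O(T\nu)\le\varepsilon^K$, and the output is not an ε-NE.

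To obtain an oracle that is always valid, return the true value whenever the truncated value is too inaccurate. This changes the run with probability $o(1)$. Hence more than $T-2=\Omega(\varepsilon^{-1}/d^{14})$ queries are needed. □

## 6 IMPLICATION FOR TWO-TEAM ADVERSARIAL GAMES

Consider a two-team zero-sum game in which the maximisers share the additive payoff $\sum_jU_j(\mathbf a,b_j)$, with query access to each $U_j$. Proposition 16 of [16] solves such games in time $\mathrm{poly}(\Gamma)/\varepsilon^4$ under Assumption 1.

**Corollary 12.** *Theorems 3 and 4 hold for additive two-team games, whether or not the maximisers may correlate their actions and deviate jointly.*

*Proof.* The best joint deviation of the maximisers gains $\phi(x)-\sum_jU_j(x,y_j)$, which is at most $\mathrm{GAP}(x,y)$. The minimisers' gaps are the same as in the MATG. The lower bounds use a single maximiser. □

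## 7 CONCLUSIONS AND FUTURE WORK

Approximate NE of MATGs can be computed without the Polynomial Expectation Property. Allowing factors polynomial in Γ, the optimal exponent of $1/\varepsilon$ with payoff queries is 3, both for the number of queries and for the running time. With approximate expectation queries, the infimum of the achievable query exponents is 1.

Several questions are not settled here. Theorem 4(b) does not cover exact expectation oracles. We also do not claim that the running time in Theorem 3(b) is optimal: the method of [13] has a smaller iteration exponent, although a larger query exponent. It would be interesting to replace the factor $(A+1)^k\varepsilon^{-1/k}$ by a fixed polynomial in Γ and $\log(1/\varepsilon)$, and to find the best dependence on $n$ and $m$. Finally, our results are theoretical, and MATG-TL has not been evaluated experimentally.
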